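\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{Nonlinear blind source separation in normal coordinates:\\ a short proof of Levin's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Nonlinear blind source separation (BSS) tries to recover independent processes from an unknown invertible mixture of them. Levin treated the local velocity covariance of the data as a metric on state space. He concluded that the coordinate systems that split this metric into independent blocks can be detected and constructed, and that the finest one is essentially unique apart from a rotation of its one-dimensional blocks. The difficult part is uniqueness, for which the standard argument uses holonomy groups, Frobenius' theorem and the local de Rham decomposition. We give a complete proof that needs none of these. In normal coordinates $s$, all splittings become linear at once, and they are given by the constant orthogonal projectors that solve one linear equation, $\partial_{Cu}G=C\,\partial_uG$, where $G(s)$ is the matrix of the metric. Transposing this equation shows that any two such projectors commute on the complement of the flat factor. Existence and uniqueness of the finest splitting follow together. The equation is solved by hand in several examples, including the geometry of Levin's numerical experiment.
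\end{abstract}

\section*{\centering 1. INTRODUCTION}

A person who watches two unrelated objects move through a scene sees two motions, although the light reaching the eye depends on both objects in a complicated way. Blind source separation (BSS) asks when a machine can do the same without being told anything about the objects or about its own sensors.

In the linear version of the problem, the $n$ measurements $\tilde x(t)$ and the $n$ source variables $x(t)$ are related by
\begin{equation}
\tilde x(t)=Mx(t)
\end{equation}
with an unknown invertible matrix $M$. Second-order statistics fix the sources up to scale and rotation, and higher-order statistics usually fix the rotation~\cite{HKO}. More generally, one may look for independent groups of variables. In the nonlinear version,
\begin{equation}
\tilde x(t)=f[x(t)]
\end{equation}
with an unknown diffeomorphism $f$, and independence of the components of $x$ is far too weak to determine them~\cite{HP}.

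Levin~\cite{Levin} required independence in phase space, that is, of the states together with their velocities. The local velocity covariance defines a metric on state space, and this kind of independence splits the metric into blocks. His main result consists of three assertions: 1) the projector onto an independent subsystem commutes with the curvature of the metric; 2) geodesic coordinates built from that projector at one point separate the data, so separability can be tested; 3) repeated separation yields every coordinate system that splits the metric, up to ordering and grouping of blocks, transformations within groups, and a rotation of the one-dimensional blocks. The third assertion is the one that reduces nonlinear BSS to linear BSS. Reference~\cite{Levin} derives the first, sketches the second and states the third without proof. A later method~\cite{Levin2} avoids curvature, but it needs a nondegenerate fourth-order velocity correlation, which excludes the Gaussian velocities of the original examples.

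The third assertion is a local form of de Rham's decomposition theorem, including its uniqueness clause~\cite{deRham}. The standard proof~\cite[Ch.~IV]{KN} decomposes the tangent space under the holonomy group and integrates the resulting distributions by Frobenius' theorem. It then shows that the metric is a product in the coordinates so obtained, identifies the Euclidean factor, and factors the holonomy group to get uniqueness. Maltz~\cite{Maltz} and Pantilie~\cite{Pantilie} simplified the passage from holonomy to a global product, and Eschenburg and Heintze~\cite{EH} extended uniqueness to all complete manifolds. Galaev~\cite{Galaev} and Pfau et al.~\cite{Pfau} compute the decomposition from parallel symmetric tensor fields, relying on de Rham's theorem. Recently, Lytchak~\cite{Lytchak} proved uniqueness without holonomy by showing that factor projections commute, in bounded metric spaces and in complete ones with no line factor. His theorem compares two ways of writing a whole space as a Cartesian product. Two splittings on a patch of state space need not be of that kind, as rotated axes on a flat disc show.

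The proof given here differs from the standard one in three respects. First, a single chart, chosen before anything is known about the sources, makes all splittings linear, so no distribution has to be integrated. Second, the holonomy group is replaced by a linear equation for one constant matrix. Third, uniqueness comes from a one-line matrix identity, which also produces the Euclidean factor. The ingredients have earlier sources. The uncoupling of geodesics in a product is classical and underlies Levin's construction. Cunningham~\cite{Cunningham} uses normal coordinates as latent variables for a pointwise form of independent component analysis. The linear equation and its commutativity are adapted from Harrison's center of a higher-degree form~\cite{Harrison}, which Huang and coauthors extended to multilinear forms and to functions~\cite{HLYZ,HLXY}. Deducing uniqueness from commuting projectors is an old device, also used in~\cite{Lytchak}. What we have not seen elsewhere is the application of Harrison's argument to the metric in normal coordinates.

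Section 2 contains the whole proof. Section 3 works out examples, and Section 4 comments on the scope of the result.

\section*{\centering 2. THEORY}

In this Section we derive the three assertions and then collect them in a theorem. We use linear algebra, the inverse function theorem and the basic theorem on ordinary differential equations. From geometry we need only that parallel transfer, geodesics and curvature do not depend on the coordinates, and that parallel transfer preserves the metric.

The state space is a connected $n$-dimensional manifold, and all changes of coordinates are smooth. Let $\rho(x,\dot x)$ be the density of the trajectory in phase space. As in~\cite{Levin}, we assume that the covariance of the velocity at each state,
\begin{equation}
g^{kl}(x)=\operatorname{Cov}(\dot x_k,\dot x_l\mid x),
\end{equation}
is smooth and positive definite. Velocities transform by the Jacobian matrix, so the inverse matrix $g=(g_{kl})$ is a Riemannian metric. A coordinate system divided into groups, $x=(x_A,x_B,\ldots)$, is a \emph{source system} if $\rho=\rho_A(x_A,\dot x_A)\,\rho_B(x_B,\dot x_B)\cdots$. It is a \emph{block system} if
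\begin{equation}\label{block}
g(x)=g_A(x_A)\oplus g_B(x_B)\oplus\cdots ,
\end{equation}
which is the meaning of block-diagonality in Eq.~(4) of~\cite{Levin}. Every source system is a block system: given $x$, the velocities $\dot x_A,\dot x_B,\ldots$ are independent, and the law of $\dot x_A$ depends only on $x_A$.

A \emph{blockwise transformation} applies a diffeomorphism to each group separately. It preserves the form of Eq.~(\ref{block}). It also preserves source systems, since it multiplies $\rho$ by one squared Jacobian determinant per group. Suppose that $x$ and $y$ are coordinate systems with groups of matching sizes, that $y$ ranges over a ball or box centered at $0$, and that each $x_A$ is a function of $y_A$ alone. Then the transformation is blockwise. Indeed, each function is injective, as one sees by setting the other groups of $y$ to zero, and its Jacobian is a block of an invertible block-diagonal matrix.

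\medskip

The first two assertions follow from the equation of parallel transfer,
\begin{equation}\label{transfer}
\dot v_k+\Gamma^k_{jl}\,\dot x_j v_l=0,\qquad
\Gamma^k_{jl}=\tfrac12 g^{ki}(\partial_j g_{il}+\partial_l g_{ij}-\partial_i g_{jl}),
\end{equation}
where repeated indices are summed and the case $v=\dot x$ defines geodesics. In a block system, $\Gamma^k_{jl}$ vanishes unless its three indices lie in one group $A$, and then it depends only on $x_A$. So \emph{Eq.~(\ref{transfer}) uncouples into one equation for each group}. Define the $A$ subspace at a point to consist of the vectors whose other components vanish. The projector $P=P_A$ that keeps the $A$ components is a constant matrix in these coordinates. It commutes with each matrix $\Gamma_j=(\Gamma^k_{jl})$, and hence with the curvature matrices $R_{jl}=\partial_j\Gamma_l-\partial_l\Gamma_j+\Gamma_j\Gamma_l-\Gamma_l\Gamma_j$. Thus
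\begin{equation}\label{curv}
P^2=P,\qquad R_{jl}P=PR_{jl}.
\end{equation}
These are tensor equations, so they also hold in the measurement coordinates.

Levin's \emph{geodesic coordinates} start from a point $p$ and a basis there, made up of bases of the subspaces $A,B,\ldots$. Follow the geodesic along the first vector for time $\sigma_1$, carrying the basis by parallel transfer. Then follow the second carried vector for time $\sigma_2$, and so on. The Jacobian of the endpoint at $\sigma=0$ is the chosen basis, so $\sigma$ is a coordinate system on a box centered at $0$. By uncoupling, each carried vector stays in its own subspace. Therefore $x_A$ and the components of the $A$ vectors change only on the legs belonging to $A$, where they obey the equations of $g_A$. It follows that $x_A$ depends only on $\sigma_A$, and $\sigma$ is a blockwise transformation of $x$.

\medskip

For the third assertion we use a chart that does not depend on the splitting. Identify the tangent space at $p$ with $\mathbb R^n$ by any orthonormal frame, and let $\phi(s)$ be the point reached at time $1$ by the geodesic that leaves $p$ with velocity $s$. This geodesic is $t\mapsto\phi(ts)$, so the derivative of $\phi$ at $0$ is the identity. Fix any open ball $D$ centered at $0$ on which $\phi$ is a diffeomorphism. We call $N=\phi(D)$ a \emph{patch} and $s$ its \emph{normal coordinates}. Let $G(s)$ be the matrix of the metric in these coordinates. It is symmetric, $G(0)=I$, and it is computed from the observed metric alone.

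Let $x$ be any block system on $N$. Its subspaces at $p$ are mutually orthogonal, so $P_A,P_B,\ldots$ are orthogonal projectors on $\mathbb R^n$ with sum $I$. Along the geodesic $\phi(ts)$, the group $x_A$ obeys its own differential equation, with initial velocity determined by $P_As$. Hence $x_A$ is a function of $P_As$ alone. Regarding $P_As$ as a group of coordinates in the range of $P_A$, we have shown:

\smallskip\noindent
(I) \emph{Every block system on $N$ is a blockwise transformation of a linear one, $(P_As,P_Bs,\ldots)$, where $P_A,P_B,\ldots$ are orthogonal projectors with sum $I$.}
\smallskip

Next we determine which projectors occur. Write $G_u=\sum_k u_k\,\partial G/\partial s_k$ for the derivative along a constant vector $u$. Call a constant matrix $C$ a \emph{solution} if
\begin{equation}\label{key}
G_{Cu}=C\,G_u\qquad\text{throughout $D$, for all } u\in\mathbb R^n .
\end{equation}
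The identity is a solution, and so are linear combinations and products of solutions. The left side is symmetric, so transposition shows that a symmetric solution commutes with every $G_u$. It then commutes with $G$, because $CG-GC$ is constant and vanishes at $0$.

To say that $(P_As,P_Bs,\ldots)$ is a block system is to say that
\begin{equation}\label{split}
G(s)=\sum_B P_B\,G(P_Bs)\,P_B ,
\end{equation}
the sum running over all groups. If this holds, then $G_u(s)=\sum_B P_B\,G_{P_Bu}(P_Bs)\,P_B$. Replacing $u$ by $P_Au$ selects the term $B=A$, and so does multiplying on the left by $P_A$. Thus each $P_A$ is a solution. Conversely, let each $P_A$ be a solution. Then $P_AG_u=G_{P_Au}=0$ whenever $P_Au=0$, so $P_AG$ is constant on the segment from $s$ to $P_As$, which lies in $D$. Since $P_A$ commutes with $G$, this gives $P_AG(s)=P_AG(P_As)P_A$. Summing over $A$ yields Eq.~(\ref{split}). In short:

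\smallskip\noindent
(II) \emph{For orthogonal projectors with sum $I$, the coordinates $(P_As,P_Bs,\ldots)$ form a block system if and only if each projector is a solution.}
\smallskip

It remains to solve Eq.~(\ref{key}). Let $C$ and $C'$ be symmetric solutions. The matrix $CC'G_u=G_{CC'u}$ is symmetric, and therefore
\begin{equation}\label{commute}
CC'G_u=(CC'G_u)^{T}=G_uC'C=C'CG_u .
\end{equation}
The commutator $K=CC'-C'C$ is a solution that commutes with $G_u$, so Eq.~(\ref{commute}) gives $G_{Ku}=KG_u=G_uK=0$. In other words, the range of $K$ lies in the subspace
\begin{equation}
V_0=\{\,v:\ G_v=0\ \text{ and }\ G_uv=0\ \text{ for all $u$, throughout $D$}\,\}.
\end{equation}
A symmetric solution $C$ preserves $V_0$, because $G_{Cv}=CG_v$ and $G_uCv=CG_uv$. Hence it also preserves $V_0^\perp$. So $K$ maps $V_0^\perp$ into $V_0\cap V_0^\perp=\{0\}$, which means that \emph{symmetric solutions commute on $V_0^\perp$}.

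Every symmetric matrix $C_0$ with range in $V_0$ is a solution, since $G_{C_0u}=0$ and $C_0G_u=(G_uC_0)^T=0$. In particular, the orthogonal projector $E_0$ onto $V_0$ is a solution, and so is $I-E_0$. Write $I-E_0=E_1+\cdots+E_m$, where the $E_i$ are nonzero orthogonal projectors with mutually orthogonal ranges, each is a solution, and $m\ge0$ is as large as possible. Let $P$ be any orthogonal projector that is a solution, and let $i\ge1$. Then $PE_i=E_iP$, since this holds on $V_0^\perp$ and both sides vanish on $V_0$. So $PE_i$ and $(I-P)E_i$ are orthogonal projectors that are solutions and add up to $E_i$. By the maximality of $m$, one of them is zero. We conclude:

\smallskip\noindent
(III) \emph{An orthogonal projector is a solution if and only if it is the sum of some of $E_1,\ldots,E_m$ and the orthogonal projector onto a subspace of $V_0$.}
\smallskip

\noindent
In particular, $E_1,\ldots,E_m$ are unique up to order, being the minimal nonzero projectors on this list that vanish on $V_0$. We can now state the full result.

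\medskip\noindent
\textbf{Theorem.} \emph{Let $p$ be any state and $N$ any patch around it.}
\begin{enumerate}\itshape
\item[1)] Every source system is a block system, and the projectors of a block system satisfy Eq.~(\ref{curv}) at each point, in all coordinates.
\item[2)] The geodesic coordinates built from these projectors at $p$ differ from the given system by a blockwise transformation. Hence a block (source) system with at least two groups exists near $p$ if and only if, for some $P\ne0,I$ satisfying Eq.~(\ref{curv}) at $p$, the geodesic coordinates built from $P$ and $I-P$ form one.
\item[3)] The block systems on $N$ are exactly those obtained as follows. Choose orthonormal axes in $V_0$. Sort the individual components of $E_0s$ and the whole multiplets $E_1s,\ldots,E_ms$ into groups. Then apply a blockwise transformation. The result is a source system if and only if the density of $(s,\dot s)$ factorizes over these groups. In particular, a block system that cannot be subdivided exists, and it is unique up to the order of its blocks, blockwise transformations, and a rotation of its one-dimensional blocks after they are scaled to unit metric.
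\item[4)] Cover the state space by patches whose frames are parallel transfers of the frame at $p$, and define $E_0,\ldots,E_m$ by imposing the conditions above in all patches together. Every choice of axes and groups gives a block system in each patch. Every block system $x$ on the whole state space arises, in all patches, from one and the same choice. If the range of $x$ is a Cartesian product, as it is for independent sources, this choice determines $x$ up to a blockwise transformation.
\end{enumerate}

Parts 1) and 2) were proved above. The list in 3) is the combination of (I), (II) and (III), and the statement about sources holds because blockwise transformations preserve factorization. A group with several members can be subdivided. A group with one member cannot, since the result would be a block system missing from the list. So the finest systems differ only in order, blockwise transformations and the axes in $V_0$. The metric is the identity on $V_0$, because $Gv$ is constant for $v\in V_0$. Finally, all one-dimensional blocks come from $V_0$. If the range of some $E_i$ with $i\ge1$ were spanned by a unit vector $v$, its block of the metric would be $v^TG(tv)v$, where $t=v^Ts$. This is the squared speed of the geodesic $\phi(tv)$, so it equals $1$, and $v$ would lie in $V_0$.

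For 4), note that the proof of (III) used only that $G_u$ is symmetric and linear in $u$. It therefore applies when $D$ is the disjoint union of the balls of all the patches, and (II) gives the first claim. If $x$ is a block system on the whole space, uncoupling shows that projection onto the $A$ subspace commutes with parallel transfer. So $P_A$ has the same matrix in every frame. By (I) and (II) this matrix is a solution in every patch, and (III) gives the second claim. If the range of $x$ is a product, its factors are connected, and so are the level sets of $x_A$. By (I), these level sets meet each patch in the slices $P_As=\text{const}$. Hence two states have the same $x_A$ exactly when a finite chain of overlapping slices joins them. Thus $P_A$ determines $x_A$ up to a relabeling, which is smooth in both directions by (I). This completes the proof.

\section*{\centering 3. EXAMPLES}

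The decomposition can be read off from the symmetric solutions of Eq.~(\ref{key}). The spectral projectors of such a solution are polynomials in it, so they are solutions too. By (III), the general symmetric solution is
\begin{equation}\label{general}
C=C_0+\lambda_1E_1+\cdots+\lambda_mE_m ,
\end{equation}
where $C_0$ is symmetric with range in $V_0$. The eigenspaces of a generic symmetric solution therefore give a finest block system in one step.

For a mechanical system in thermal equilibrium, the metric is the mass matrix divided by $kT$~\cite{Levin}. Take $kT=1$, and consider one unit mass on a rotationally symmetric surface and another on a line. Let $(r,\theta)$ be polar coordinates in the $(s_1,s_2)$ plane, and let the metric be $dr^2+(r^2+r^4h(r))\,d\theta^2+ds_3^2$. The lines $t\mapsto ts$ are geodesics, so $s$ is a normal coordinate system, and
\begin{equation}
G(s)=I+h(r)\,ww^T,\qquad w=(-s_2,s_1,0)^T .
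\end{equation}
A symmetric solution commutes with $G$. If $h$ is not identically zero on the patch, it follows that every direction in the $(s_1,s_2)$ plane is an eigendirection. Hence the symmetric solutions are the matrices $\operatorname{diag}(\lambda,\lambda,\mu)$, and the only separation is into the surface and the line. The choice $h=(\sin^2r-r^2)/r^4$ gives a unit sphere and a line, the geometry simulated in~\cite{Levin}.

Now take $h=r^2$. Then $G=I+O(r^4)$, so the curvature vanishes at the origin and every projector satisfies Eq.~(\ref{curv}) there. The curvature test leaves a continuum of candidates to be examined, whereas Eq.~(\ref{key}) gives the answer by the same calculation as before.

Finally, take $h=0$, so that $V_0=\mathbb R^3$. In an isotropic harmonic potential the density is proportional to $\exp[-(|s|^2+|\dot s|^2)/2]$, which factorizes along any orthonormal axes. The rotation in the theorem therefore cannot be removed in general. This example also shows why each block in Eq.~(\ref{block}) must depend only on its own variables. Away from the axis, the metric is diagonal in the coordinates $(r,\theta,s_3)$, but $r$ and $\theta$ are not separate blocks.

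\section*{\centering 4. DISCUSSION}

We have proved Levin's separation theorem by changing coordinates before searching for the sources. His procedure first finds a candidate projector, builds a chart for it, tests the chart, and repeats this inside each block. Different sequences of choices lead to different charts, which makes the outcomes hard to compare. In normal coordinates all splittings are constant matrices acting on one vector space. They can be multiplied, and Eq.~(\ref{commute}) compares any two of them. What remains, as in~\cite{Levin}, is a linear BSS problem: to choose the axes in $V_0$ and the groups for which the density factorizes.

Two limitations are shared with the original result. First, the test for the existence of a block system is local, although part 4) constrains and reconstructs the sources on the whole state space. This cannot be avoided. A flat strip that overlaps itself when laid out in the plane splits on every patch. It has no global pair of one-dimensional blocks, because their arc lengths would lay it out without overlap, and the layout is unique up to a rigid motion. We have not reproved de Rham's global existence theorem for complete, simply connected spaces, which the separation theorem does not need. Second, the theorem concerns exact statistics. It says nothing about how much data is required to estimate $G$ and its derivatives.

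\end{document}
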